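\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\coh}{\operatorname{coh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Existence of Democratic Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dictionary is democratic if its atoms remain incoherent on every sufficiently large set of coordinates. Nguyen, Soni and Hegde assume this property in order to learn overcomplete dictionaries from incomplete samples. We ask how many atoms a democratic dictionary in $\R^n$ can have. First, under the original definition, which tests all sets of at least $\sqrt n$ coordinates, the answer is three. Second, if only sets of at least $\rho n$ coordinates are tested, there is a phase transition. The maximum number of atoms is $e^{\Theta(n)}$ above a critical coherence curve and $\Theta(\log^* n)$ below it, where $\log^*$ is the iterated logarithm. Finally, the critical coherence is at least $(1-\rho^2)/(1+\rho^2)$. This bound is tight up to a factor $4/3$ in $\rho$, and tight to first order as $\rho\to1$. It follows from a sharp inequality for two independent, identically distributed random variables.
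\end{abstract}

\section{Introduction}

\subsection{Motivation}

Guarantees for dictionary learning usually require the atoms to be nearly orthogonal. When samples have missing entries, one would like the atoms to stay nearly orthogonal on whichever coordinates are observed. Nguyen, Soni and Hegde \cite{NSH} call a dictionary $A\in\R^{n\times m}$ \emph{democratic} if every submatrix formed by at least $\sqrt n$ of its rows is incoherent. They assume that the unknown dictionary is democratic and overcomplete, and they name Gaussian and Rademacher matrices as examples.

Without erasures, the trade-off between coherence and the number of atoms is classical. Any fixed positive coherence permits exponentially many atoms. We ask the corresponding question for democracy:
\begin{quote}
\emph{How many atoms can remain incoherent on every large set of coordinates?}
\end{quote}
We place no restriction on the entries of the dictionary. This matters, because the extremal dictionaries in one regime have entries of very different magnitudes.

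\subsection{Our Contributions}

Throughout, the coherence $\mu$ of a matrix is the largest absolute cosine between two of its columns. The parameter called $\mu$ in \cite{NSH} is $\sqrt n$ times ours.

\begin{enumerate}
\item We settle the question for the original definition.

\begin{Theorem}[Informal, small sets]
Fix $0<\mu<1$. For large $n$, the maximum number of atoms with coherence at most $\mu$ on every set of at least $\sqrt n$ rows is three. A fourth atom first becomes possible when $\sqrt n$ is raised to $\Theta(n/\log n)$.
\end{Theorem}

Thus no large overcomplete dictionary satisfies Assumption 1 of \cite{NSH} in the coherence range used there. This does not imply that the algorithms of \cite{NSH} fail. Their masks are random, and Bernstein's inequality shows that an incoherent dictionary with entries $O(1/\sqrt n)$ stays incoherent on a \emph{typical} mask. The obstruction concerns the requirement on \emph{every} mask.

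\item We then test only sets that contain a fixed fraction $\rho$ of the rows.

\begin{Theorem}[Informal, phase transition]
There is a nonincreasing curve $\mu_*(\rho)$, given by a variational formula, such that the maximum number of atoms is $e^{\Theta(n)}$ above the curve and $\Theta(\log^*n)$ below it.
\end{Theorem}

\item We locate the curve. Write $\psi(\rho)=(1-\rho^2)/(1+\rho^2)$.

\begin{Theorem}[Informal, critical coherence]
For all $0<\rho<1$ we have $\psi(\rho)\le\mu_*(\rho)\le\psi(3\rho/4)$. Moreover, $\mu_*(1-\varepsilon)=\varepsilon+O(\varepsilon^2)$.
\end{Theorem}

In particular, every overcomplete dictionary has two atoms that, on some set of at least $\rho n$ coordinates, span lines at an angle of at most $2\arctan\rho+o(1)$, unless an atom vanishes on such a set. Erasing half of the rows is enough to force coherence $3/5-o(1)$.
\end{enumerate}

Table~\ref{tab} summarizes the results. We do not obtain a closed form for $\mu_*$, and we do not determine the number of atoms on the curve itself.

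\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Maximum number of atoms for fixed $\mu,\rho\in(0,1)$ and large $n$.}\label{tab}
\begin{tabular}{|l|l|c|l|}
\hline
Sets of rows tested & Coherence & Atoms & Reference\\ \hline\hline
All $n$ rows & any & $e^{\Theta(n)}$ & classical\\ \hline
Size at least $\rho n$ & above the critical curve & $e^{\Theta(n)}$ & Theorem~\ref{thm:phase}\\ \hline
Size at least $\rho n$ & below the critical curve & $\Theta(\log^*n)$ & Theorem~\ref{thm:phase}\\ \hline
Size at least $\sqrt n$, as in \cite{NSH} & any & $3$ & Theorem~\ref{thm:three}\\ \hline
\end{tabular}
\end{table}

\subsection{Techniques}

There are two simple ways to make a pair of atoms look parallel. One can keep rows on which their ratio is nearly constant. One can also keep a row on which both are large, together with many rows on which both are much smaller. Counting pairs of rows shows that one of these is available among any four atoms, unless the tested sets are large.

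For sets of linear size, we pass to a limiting joint law for the entries of two atoms. The difficulty is that the entries may escape to infinity. An atom can avoid correlation with another by spreading over exponentially more scales, and iterating this gives about $\log^*n$ atoms. We prove that this is essentially the only loss of compactness: with many more than $\log^*n$ atoms, most atoms have controlled tails.

The limiting problem leads to an energy minimization on the real line. After the substitution $x=\sinh u$, two points interact only if they are within a fixed distance. We show that a minimizer splits into clusters of at most two points, and then compute the minimum exactly.

\subsection{Relation to Prior Work}

The definition in \cite{NSH} adapts one of Davenport, Laska, Boufounos and Baraniuk \cite{DLBB}, who showed that random matrices retain the restricted isometry property after a limited number of arbitrary row deletions. Voroninski and Xu \cite{VX} proved two-sided bounds for Gaussian matrices after any half of the rows is deleted. Such results already give large dictionaries with some constant coherence under erasures. They do not say what the best dictionary can achieve.

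The standard lower bound on coherence is due to Welch \cite{Welch}. Applied to $\rho n$ rows, it gives a bound of order at most $(\rho n)^{-1/2}$, whereas ours is a constant. Haikin, Zamir and Gavish \cite{HZG} extend the Welch bound to random subsets of the frame vectors. Fickus and Mixon \cite{FM} give constructions and impossibility results for frames that remain well conditioned under adversarial erasures. In our orientation their condition constrains all linear combinations of the columns, so it does not apply to overcomplete dictionaries.

Our phase transition is a real-valued relative of the Plotkin bound \cite{Plotkin}. The closest result we know is that of Wang, Budkuley, Bogdanov and Jaggi \cite{WBBJ}, who characterize when large codes over a finite alphabet exist for an adversarial channel. We borrow their combination of Ramsey's theorem and complete positivity; the symmetrization step goes back to Koml\'os \cite{Komlos}. Over a finite alphabet, codes beyond the threshold have bounded size, so the $\log^*n$ regime does not arise.

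Our inequality for i.i.d.\ variables is in the spirit of the 123 theorem of Alon and Yuster \cite{AY}. Restricting the support of an optimizer by second variations is an idea used by Motzkin and Straus \cite{MS} and, for kernels defined by a positive part, by Finster and Schiefeneder \cite{FS}.

\subsection{Organization}

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:small} treats small sets of rows, Section~\ref{sec:phase} presents the phase transition, and Section~\ref{sec:curve} locates the critical curve. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation.} Logarithms are natural unless a base is shown, and $\log^*n$ is the number of times $\log$ must be applied to $n$ to reach a value at most $1$. We write $x_+=\max(x,0)$. A \emph{weight} is a random variable $w$ with values in $[0,1]$. For random variables $X,Y$, put
\[
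\ip XY_w=\E[wXY],\qquad \|X\|_w^2=\ip XX_w.
\]
We regard the columns of a matrix as random variables by choosing a row uniformly. A set of rows $\Gamma$ then corresponds to the weight $\mathbf 1_\Gamma$. Constants $C$ may depend on $\rho$ and $\mu$ and may change from line to line.

\begin{Definition}[Democracy]
A matrix $A\in\R^{n\times m}$ is \emph{$(t,\mu)$-democratic} if, for every $\Gamma\subseteq[n]$ with $|\Gamma|\ge t$, no column vanishes on $\Gamma$ and every two distinct columns $X,Y$ satisfy
\[
|\ip XY_\Gamma|\le\mu\|X\|_\Gamma\|Y\|_\Gamma.
\]
We denote the largest possible $m$ by $M(n,t,\mu)$.
\end{Definition}

The definition in \cite{NSH} is the case $t=\sqrt n$. It is stated there as a bound on a ratio, which is why we exclude vanishing columns. For fixed $\mu<1$, the normalized columns are $\sqrt{2-2\mu}$-separated, so a volume bound gives $M(n,t,\mu)\le e^{O(n)}$.

\begin{Definition}[Flatness]
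A matrix with $n$ rows is \emph{$\tau$-flat} if its columns have unit Euclidean norm and its entries have modulus at most $\tau/\sqrt n$.
\end{Definition}

This is the max-norm assumption of \cite{NSH}. We impose it only where stated.

\begin{Definition}[Critical coherence]\label{def:crit}
Let $\mathcal P$ be the set of finite mixtures $\pi=\sum_j\alpha_jP_j\otimes P_j$, where each $P_j$ is a finitely supported probability law on $\R\setminus\{0\}$. For $(X,Y)\sim\pi$ and $0<\rho<1$, define
\[
\coh_\rho(\pi)=\sup_{w:\ \E w\ge\rho}\frac{|\ip XY_w|}{\|X\|_w\|Y\|_w},
\qquad
\mu_*(\rho)=\inf_{\pi\in\mathcal P}\coh_\rho(\pi).
\]
\end{Definition}

The function $\mu_*$ is nonincreasing. A \emph{band of width $\eta$} for $X,Y$ is an event on which $Y/X$ has a fixed sign and $\log|Y/X|$ lies in a fixed interval of length $\eta$. We use two elementary estimates repeatedly.

\begin{Lemma}\label{lem:basic}
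\textup{(a)} If $R$ is a band of width $\eta$, then $|\ip XY_R|\ge e^{-\eta}\|X\|_R\|Y\|_R$.

\textup{(b)} Suppose the nonzero values of $Z\ge0$ are integer powers of $2$, each taken with probability at most $p$. Then $\E[wZ]\le3\sqrt p\,\|Z\|_w$ for every weight $w$.
\end{Lemma}

\begin{proof}
(a) If $\beta\le|Y/X|\le\beta e^\eta$ on $R$, then $|\ip XY_R|\ge\beta\|X\|_R^2$ and $\|Y\|_R\le\beta e^\eta\|X\|_R$.

(b) Values at most $T$ contribute at most $2pT$, and larger values contribute at most $\|Z\|_w^2/T$. Take $T=\|Z\|_w/\sqrt p$; the case $\|Z\|_w=0$ is trivial.
\end{proof}

For $1\le L\le n$, the \emph{staircase} $Z_L\in\R^n$ has entries $2^{\lceil lL/n\rceil}$, $l\in[n]$. These lie in $[1,2^L]$, and Lemma~\ref{lem:basic}(b) applies to $Z_L$ with $p=2/L$.

\section{Democracy on Small Sets of Rows}\label{sec:small}

\begin{Theorem}\label{thm:three}
Let $0<\mu<1$ and $\Lambda=\frac1{1-\mu}\log\frac{4n}{1-\mu}$. If $t<n/(52\Lambda)$, then $M(n,t,\mu)\le3$, with equality when $t>\mu^{-2}$. For fixed $\mu$ and large $n$, we have $M(n,t,\mu)\ge4$ whenever $Cn/\log n\le t\le n$.
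\end{Theorem}

For $t=\sqrt n$, four atoms therefore force coherence $1-O(\log n/\sqrt n)$.

\begin{proof}
Suppose four columns form a $(t,\mu)$-democratic matrix. Each has fewer than $t$ zeros. Discard all rows containing a zero, leaving $n'\ge n-4t$ rows. Put $H^2=4n/(1-\mu)$. In a column $X$, call an ordered pair of rows $(l,l')$ \emph{falling} if $|X_l|\ge H|X_{l'}|$, \emph{rising} if $|X_{l'}|\ge H|X_l|$, and \emph{level} otherwise.

Fix two columns $X,Y$ and a row $l$. Fewer than $t$ rows $l'$ make $(l,l')$ falling in both columns. Indeed, on those rows together with $l$, the coherence is at least
\[
\frac{1-n/H^2}{1+n/H^2}\ge1-\frac{2n}{H^2}>\mu.
\]
So at most $n't$ pairs are falling in both columns, and equally many are rising in both.

If $(l,l')$ is level in both columns, then $\log|Y_{l'}/X_{l'}|$ is within $2\log H$ of $\log|Y_l/X_l|$. For fixed $l$, such rows $l'$ lie in at most $2\lceil2\Lambda\rceil\le6\Lambda$ bands of width $1-\mu$. Since $e^{-(1-\mu)}>\mu$, Lemma~\ref{lem:basic}(a) shows that each band has fewer than $t$ rows.

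There are four columns and three types, so every pair of rows has the same type in some two columns. Hence $(n')^2\le6n't(2+6\Lambda)$. As $\Lambda>1$, this gives $n\le52\Lambda t$.

For the constructions, take the columns $(1)_l$, $(B^l)_l$ and $(B^{-l})_l$, and let $B\to\infty$. On any $\Gamma$ with $|\Gamma|\ge2$, the last two columns, once normalized, converge to the coordinate vectors of the last and first rows of $\Gamma$. The coherence tends to $|\Gamma|^{-1/2}$, which gives three atoms when $t>\mu^{-2}$.

Now add the staircase $Z_L$ with $L=\lfloor\frac14\log_2n\rfloor$. Its limiting coherence with either geometric column is at most $n^{1/4}/\sqrt t$. By Lemma~\ref{lem:basic}(b), its coherence with the constant column is at most $\sqrt{18n/(Lt)}$. Both are below $\mu$ when $t\ge Cn/\log n$ and $n$ is large.
\end{proof}

\section{A Phase Transition}\label{sec:phase}

We now take $t=\rho n$.

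\begin{Theorem}\label{thm:phase}
Fix $\rho,\mu\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\mu>\mu_*(\rho)$, then $M(n,\rho n,\mu)=e^{\Theta(n)}$. Exponential size is attained by $\tau$-flat matrices with $\tau$ independent of $n$.
\item[(b)] If $\mu<\mu_*(\rho')$ for some $\rho'\in(\rho,1)$, then for all $n\ge2$,
\[
\log^*n-C\le M(n,\rho n,\mu)\le C\log^*n.
\]
In this case a $\tau$-flat, $(\rho n,\mu)$-democratic matrix has at most $C(\rho,\mu,\tau)$ columns.\footnote{The proof of this last assertion does not use the requirement that columns be nonzero on $\Gamma$. The assumptions of \cite{NSH} therefore remain incompatible for large $n$ even if the ratio $0/0$ is read as $0$.}
\end{enumerate}
\end{Theorem}

The two cases cover every point off the graph of $\mu_*$, with any jumps of the graph filled in. Part (a) is a random construction, and the lower bound in (b) uses staircases. The upper bound in (b) rests on three lemmas, proved in Appendix~\ref{app:phase}.

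Democracy is unchanged by rescaling columns. Call a $(\rho n,\mu)$-democratic matrix \emph{quantile-normalized} if the $\lceil(1+\rho)n/2\rceil$-th smallest modulus in each column is $1$. This can always be arranged, since a column has fewer than $\rho n$ zeros. Each column then satisfies
\begin{equation}\label{eq:quantile}
\Prob[|X|\le1]\ge\frac{1+\rho}2,\qquad \Prob[|X|\ge1]\ge\frac{1-\rho}2.
\end{equation}
Let $T_0=2$ and $T_{r+1}=e^{T_r}$. The first lemma is the source of the iterated logarithm.

\begin{Lemma}\label{lem:tails}
The columns $X_1,\dots,X_m$ of a quantile-normalized $(\rho n,\mu)$-democratic matrix satisfy, for every $r\ge0$,
\[
\frac1m\sum_{i=1}^m\Prob[|X_i|\ge T_r]\le\frac{\log^*n+C}m+\frac C{\sqrt{T_r}}.
\]
\end{Lemma}

When $m/\log^*n\to\infty$, this allows us to take a limit. The limit may be unbounded and may give mass to zero, so we need a larger class of laws than $\mathcal P$. Recall that a matrix is \emph{completely positive} if it is a finite sum of matrices $vv^T$ with $v$ entrywise nonnegative. Such matrices form a closed cone \cite{BSM}.

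\begin{Definition}[Admissibility]
A law $\pi$ of $(X,Y)$ on $\R^2$ is \emph{$(\rho,\mu)$-admissible} if:
\begin{enumerate}
\item[(i)] $|\ip XY_w|\le\mu\|X\|_w\|Y\|_w$ for every Borel weight $w=w(X,Y)$ with bounded support and $\E w>\rho$;
\item[(ii)] the matrix $(\pi(B_a\times B_b))_{a,b}$ is completely positive for every finite family of Borel sets $B_a$;
\item[(iii)] $\Prob[X\ne0]>0$.
\end{enumerate}
\end{Definition}

\begin{Lemma}\label{lem:limit}
Suppose there is a sequence of $(\rho n,\mu)$-democratic matrices such that either $m/\log^*n\to\infty$, or $m\to\infty$ and all are $\tau$-flat for a fixed $\tau$. Then a $(\rho,\mu)$-admissible law exists.
\end{Lemma}

\begin{Lemma}\label{lem:discrete}
If a $(\rho,\mu)$-admissible law exists with $\mu<1$, then $\mu_*(\rho')\le\mu$ for every $\rho'\in(\rho,1)$.
\end{Lemma}

\section{Locating the Critical Curve}\label{sec:curve}

\begin{Theorem}\label{thm:curve}
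For every $0<\rho<1$,
\[
\frac{1-\rho^2}{1+\rho^2}\le\mu_*(\rho)\le
\min\left\{\frac{16-9\rho^2}{16+9\rho^2},\ \frac{1-\rho}\rho\right\}.
\]
\end{Theorem}

The left side is continuous in $\rho$. Hence Theorem~\ref{thm:phase}(b) applies whenever $0<\mu<\psi(\rho)$. At $\rho=1-\varepsilon$, both sides are $\varepsilon+O(\varepsilon^2)$.

The lower bound is dual to the following inequality.

\begin{Lemma}\label{lem:energy}
If $X,Y$ are independent, identically distributed real random variables and $0<\rho<1$, then
\[
\E\bigl(1+\rho^2(X+Y)^2-(X-Y)^2\bigr)_+\ge\rho.
\]
For every $\rho$, equality holds for a symmetric discrete law with no mass at zero.
\end{Lemma}

The first upper bound comes from a rescaled Student distribution with two degrees of freedom.

\begin{Lemma}\label{lem:student}
Let $X,Y$ be independent with density $\frac12(1+x^2)^{-3/2}$. For every $\theta>0$, their joint law is $(\rho_\theta,1/\cosh\theta)$-admissible, where
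\[
\rho_\theta=\coth\theta-\frac\theta{\sinh^2\theta}<\frac43\tanh\frac\theta2.
\]
\end{Lemma}

Both lemmas are proved in Appendix~\ref{app:curve}.

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Let $\pi\in\mathcal P$ and suppose $\coh_\rho(\pi)\le\psi(r)$ for some $r\in(0,1)$. We show that $r\le\rho$, which gives the lower bound. Put
\[
Q=r^2(X+Y)^2-(X-Y)^2=(1+r^2)\bigl(2XY-\psi(r)(X^2+Y^2)\bigr).
\]
By the inequality of arithmetic and geometric means, $\E[wQ]\le0$ whenever $\E w\ge\rho$. Choose a weight of mean $\rho$ that selects the largest values of $Q$. Thus, for some $\lambda$, we have $w=1$ where $Q>-\lambda$ and $w=0$ where $Q<-\lambda$. Then
\[
\E(Q+\lambda)_+=\E[w(Q+\lambda)]\le\lambda\rho.
\]
This forces $\lambda\ge0$. In fact $\lambda>0$, because $Q>0$ on the event $X=Y$, which has positive probability. Apply Lemma~\ref{lem:energy} with parameter $r$ to $(X,Y)/\sqrt\lambda$ in each component of the mixture. We obtain $r\le\E(1+Q/\lambda)_+\le\rho$.

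For the first upper bound, choose $\theta$ with $\tanh(\theta/2)=3\rho/4$. Then $\rho_\theta<\rho$, so Lemmas~\ref{lem:student} and~\ref{lem:discrete} give $\mu_*(\rho)\le1/\cosh\theta=\psi(3\rho/4)$. For the second, let $X,Y$ be independent random signs. Then $|\E[wXY]|=|\E[(1-w)XY]|\le1-\rho$, while $\|X\|_w\|Y\|_w\ge\rho$.
\end{proof}

We close with two remarks. First, the lower bound uses only the ratio $2|\ip XY_w|/(\|X\|_w^2+\|Y\|_w^2)$. If this ratio is used in Definition~\ref{def:crit}, the infimum is \emph{exactly} $\psi(\rho)$. Indeed, for $r<\rho$, a large symmetric truncation of the equality law with parameter $r$ has $\E(1+Q)_+\le\rho$. Then $\E[wQ]\le0$ whenever $\E w\ge\rho$, and likewise with $-Y$ in place of $Y$. So the only loss in our lower bound comes from masks that leave the two atoms with unequal norms.

Second, Gaussian entries are not optimal for small $\rho$. For independent standard Gaussians, keep the fraction $\rho$ on which $|X-Y|$ is smallest. The coherence is then $(1-v)/(1+v)$, where $v\sim\pi\rho^2/6$ is the conditional variance of $(X-Y)/\sqrt2$. Theorem~\ref{thm:curve} achieves the same expression with the larger value $v=9\rho^2/16$.

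\appendix

\section{Analysis of the Phase Transition}\label{app:phase}

\subsection{Tails}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Fix two columns $X,Y$. By \eqref{eq:quantile}, the set $B=\{|X|\le1,\ |Y|\le1\}$ has probability at least $\rho$. Let $R$ be a nonempty band of width $(1-\mu)/2$ on which $|X|,|Y|\ge T\ge2$. Put $x=\|X\|_R$, $y=\|Y\|_R$ and $z=T\sqrt{\Prob[R]}$, so that $x,y\ge z$. Lemma~\ref{lem:basic}(a) and democracy on $R\cup B$ give
\[
\frac{1+\mu}2xy-1\le\mu\sqrt{(x^2+1)(y^2+1)}\le\mu xy(1+z^{-2}).
\]
Dividing by $xy\ge z^2$ yields $z^2\le4/(1-\mu)$. That is,
\begin{equation}\label{eq:band}
\Prob[R]\le\frac4{(1-\mu)T^2}.
\end{equation}
The rows with $|X|,|Y|\in[T,e^T)$ split into at most $CT$ such bands, so they have probability at most $C/T$. A single row is itself a band. Hence, if $T^2>4n/(1-\mu)$, then \eqref{eq:band} shows that no row has $|X|,|Y|\ge T$.

Let $\bar r$ be the first index with $T_{\bar r}^2>4n/(1-\mu)$, so $\bar r\le\log^*n+C$. Set $I_j=[T_j,T_{j+1})$ for $j<\bar r$ and $I_{\bar r}=[T_{\bar r},\infty)$. Let $N_j$ count the entries of a random row whose modulus is in $I_j$. Summing over pairs of columns,
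\[
(\E N_j)^2-\E N_j\le\E[N_j(N_j-1)]\le Cm^2/T_j.
\]
Thus $\E N_j\le1+Cm/\sqrt{T_j}$. For $r\le\bar r$, sum this over $r\le j\le\bar r$ and divide by $m$. For $r>\bar r$, use $N_{\bar r}\le1$.
\end{proof}

\subsection{The limiting law}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Since $m\to\infty$ and $m\le e^{O(n)}$, we have $n\to\infty$.

In the first case, quantile-normalize the matrices. Choose $r_0\to\infty$ so slowly that $2^{r_0}(\log^*n+C)/m\le1$. By Lemma~\ref{lem:tails}, the average over $i$ of
\[
\sum_{r\le r_0}2^r\,\Prob[|X_i|\ge T_r]
\]
is bounded by a constant. After discarding at most half of the columns, we therefore have
\begin{equation}\label{eq:tight}
\Prob[|X_i|\ge T_r]\le C2^{-r}\qquad\text{for all $i$ and all $r\le r_0$}.
\end{equation}
In the flat case, multiply the matrices by $\sqrt n$ instead, so that $|X_i|\le\tau$ and $\E X_i^2=1$.

The probability laws on $[-\infty,\infty]^2$ form a compact metric space under weak convergence. For each $k$, partition this space into finitely many sets of diameter at most $1/k$. Color each pair $i<j$ by the set containing the law of $(X_i,X_j)$. By Ramsey's theorem, every sufficiently late matrix has $2k$ columns whose pairs all have the same color. Relabel them $X_1,\dots,X_{2k}$. Along a subsequence, the laws of $(X_i,X_j)$ converge to one law $\pi$, uniformly over $i<j\le2k$.

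In the first case, \eqref{eq:tight} gives $\pi(\R^2)=1$ and \eqref{eq:quantile} gives (iii). In the flat case these follow from $|X_i|\le\tau$ and $\E X_i^2=1$.

For (i), first let $w$ be continuous with compact support and $\int w\,d\pi>\rho$. Eventually the weights $w(X_1,X_2)$ of the $n$ rows sum to at least $\lceil\rho n\rceil$. Such a vector in $[0,1]^n$ is a convex combination of indicators of sets of size at least $\lceil\rho n\rceil$. Democracy and the Cauchy--Schwarz inequality give $|\ip{X_1}{X_2}_w|\le\mu\|X_1\|_w\|X_2\|_w$, and this passes to the limit. A Borel weight with bounded support can be approximated in $L^1(\pi)$ by continuous weights with a common compact support. This proves (i).

For (ii), let $f$ be continuous on $[-\infty,\infty]$ and put
\[
f^-=\frac1k\sum_{i\le k}f(X_i),\qquad f^+=\frac1k\sum_{k<i\le2k}f(X_i).
\]
Each of $\E(f^-)^2$, $\E(f^+)^2$ and $\E f^-f^+$ tends to $\int f(x)f(y)\,d\pi$. Hence $\E(f^--f^+)^2\to0$. For nonnegative continuous $f_1,\dots,f_q$, it follows that
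\[
\int f_a(x)f_b(y)\,d\pi=\lim\E f_a^-f_b^+=\lim\E f_a^-f_b^-.
\]
The matrices on the right are completely positive, and so is their limit. Approximating indicators in $L^1$ of the two marginals gives (ii).
\end{proof}

\subsection{Discretization}

\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
Let $(X,Y)\sim\pi$ be admissible. We first claim that
\begin{equation}\label{eq:zero}
\Prob[X=Y=0]\le\rho.
\end{equation}
By (iii), there is a bounded interval $B$, bounded away from zero, such that $\Prob[X\in B]>0$ and $B\times B$ is a band of width $1-\mu$. Applying (ii) to the sets $B$ and $\R$ gives $\pi(B\times B)\ge\Prob[X\in B]^2>0$. If \eqref{eq:zero} failed, the indicator of $(B\times B)\cup\{(0,0)\}$ would violate (i), by Lemma~\ref{lem:basic}(a).

Choose $0<a<1<b$ so that $G=\{0\}\cup\{x:a\le|x|\le b\}$ satisfies
\[
\gamma:=\rho'\pi(G\times G)-\rho>0.
\]
For $\eta\in(0,1)$, choose a Borel map $g$ on $G$ with finite range such that $g(0)=0$ and $1\le g(x)/x\le1+\eta$ for $x\ne0$. Let $Z,Z'$ be uniform on $\{2^{-j}:L<j\le2L\}$, independent of each other and of $(X,Y)$. On $G\times G$, define
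\[
X'=g(X)+Z\mathbf 1_{X=0},\qquad Y'=g(Y)+Z'\mathbf 1_{Y=0}.
\]
Let $\pi'$ be the law of $(X',Y')$ conditioned on $(X,Y)\in G\times G$. By (ii), the conditional law of $(g(X),g(Y))$ is a finite mixture of laws $P\otimes P$. Replacing zeros independently preserves this form, so $\pi'\in\mathcal P$.

Take a weight $w'(X',Y')$ with $\pi'$-mean at least $\rho'$, and extend it by zero off $G\times G$ to a weight $W$. Then $\E W\ge\rho+\gamma$. Applying (i) to $\E[W\mid X,Y]$ and using $(1+\eta)^2-1\le3\eta$, we get
\[
|\ip{g(X)}{g(Y)}_W|\le(\mu+3\eta)\|X\|_W\|Y\|_W\le(\mu+3\eta)\|X'\|_W\|Y'\|_W.
\]
By \eqref{eq:zero}, $\|X\|_W^2+\|Y\|_W^2\ge\gamma a^2$. Exchanging the two coordinates if necessary, assume $\|Y'\|_W\ge a\sqrt{\gamma/2}$. Since $|Y'|\le2b$, Lemma~\ref{lem:basic}(b) gives
\begin{align*}
|\ip{X'}{Y'}_W-\ip{g(X)}{g(Y)}_W|
&\le|\ip{Z\mathbf 1_{X=0}}{Y'}_W|+|\ip{g(X)}{Z'\mathbf 1_{Y=0}}_W|\\
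&\le(6bL^{-1/2}+2^{-L})\|X'\|_W.
\end{align*}
Therefore
\[
\coh_{\rho'}(\pi')\le\mu+3\eta+\frac{6bL^{-1/2}+2^{-L}}{a\sqrt{\gamma/2}}.
\]
Let $L\to\infty$ and $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

(a) Choose $\pi=\sum_j\alpha_jP_j\otimes P_j\in\mathcal P$ with $\coh_\rho(\pi)<\mu$. Generate the rows independently: for each row draw $j$ with probability $\alpha_j$, then draw its $m$ entries independently from $P_j$. Any two columns form $n$ independent samples from $\pi$. Fix $\eta>0$. By Hoeffding's inequality and a union bound, there is $c>0$ such that, for $m\le e^{cn}$ and large $n$, with positive probability every pair has empirical law at most $(1+\eta)\pi$.

Fix such a matrix, two columns, and a set $\Gamma$ of at least $\rho n$ rows. The rows of $\Gamma$ define a measure $\xi\le(1+\eta)\pi$ of mass at least $\rho$. Adding mass at most $\eta$ to $\xi/(1+\eta)$ produces a measure $w\pi$ with $0\le w\le1$ and mass at least $\rho$. The coordinates in the support of $\pi$ are bounded and bounded away from zero. Hence the coherence on $\Gamma$ is at most $\coh_\rho(\pi)+O(\eta)$, which is below $\mu$ for small $\eta$. The same bounds on the entries show that the column-normalized matrix is $\tau$-flat. The upper bound $e^{O(n)}$ was noted in Section~\ref{sec:pre}.

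(b) If either upper bound failed, Lemmas~\ref{lem:limit} and~\ref{lem:discrete} would give $\mu_*(\rho')\le\mu$, contrary to the hypothesis.

For the lower bound, let $L_1=1$ and $L_{i+1}=\lceil18\cdot4^{L_i}/(\rho\mu^2)\rceil$. Take as columns all staircases $Z_{L_i}$ with $L_i\le n$. For a large constant $D$ we have $DL_{i+1}\le e^{DL_i}$, so there are at least $\log^*n-C$ columns. If $i<j$ and $|\Gamma|\ge\rho n$, then Lemma~\ref{lem:basic}(b) gives
\[
0<\ip{Z_{L_i}}{Z_{L_j}}_\Gamma
\le2^{L_i}\sqrt{18/L_j}\,\|Z_{L_j}\|_\Gamma
\le\mu\sqrt\rho\,\|Z_{L_j}\|_\Gamma
\le\mu\|Z_{L_i}\|_\Gamma\|Z_{L_j}\|_\Gamma.
\]
This completes the proof. \qed

\section{Analysis of the Critical Curve}\label{app:curve}

Fix $\theta>0$ and write $c=\cosh\theta$, $s=\sinh\theta$ and $h=\theta/2$. Define
\[
K(x,y)=\left(1+\frac{2cxy-x^2-y^2}{s^2}\right)_+.
\]
The addition formulas give the factorization
\begin{equation}\label{eq:factor}
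s^2K(\sinh u,\sinh v)=\bigl(c-\cosh(u-v)\bigr)_+\bigl(c+\cosh(u+v)\bigr).
\end{equation}
In particular, the polynomial defining $K$ is nonnegative exactly when $|u-v|\le\theta$. Let $\nu$ be the probability measure with density $1/(2\cosh^2u)$. Then
\begin{equation}\label{eq:nu}
\nu([a,b])=\frac{\sinh(b-a)}{\cosh(a+b)+\cosh(b-a)}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:energy}}

Choose $\theta$ so that $\rho=\tanh h=(c-1)/s$. Since
\[
2cxy-x^2-y^2=\frac{c+1}2\bigl(\rho^2(x+y)^2-(x-y)^2\bigr),
\]
the claim is equivalent, after rescaling, to $\E K(X,Y)\ge\rho$. By \eqref{eq:factor} and \eqref{eq:nu},
\begin{equation}\label{eq:diag}
K(\sinh u,\sinh u)=\frac\rho{\nu([u-h,u+h])}.
\end{equation}
For equality, give the point $\sinh(j\theta+h)$ probability $p_j=\nu([j\theta,(j+1)\theta])$, for $j\in\mathbb Z$. The kernel vanishes between distinct points, so $\E K=\sum_jp_j^2\rho/p_j=\rho$.

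For the inequality, truncation and monotone convergence let us assume that the law $P$ of $X$ is supported in a compact interval $J$.

\medskip\noindent\textbf{Step 1: an extremal measure.}
Write $|\sigma|$ for total mass and $\mathcal E(\sigma)=\iint K\,d\sigma\,d\sigma$. We maximize
\[
\Phi(\sigma)=2|\sigma|-\mathcal E(\sigma)
\]
over finite nonnegative measures on $J$. The kernel is continuous, nonnegative, and at least $1$ on the diagonal. Partitioning $J$ into short intervals shows that $\mathcal E(\sigma)\ge c_0|\sigma|^2$ for some $c_0>0$. A maximizer $\sigma$ therefore exists by weak compactness.

Let $U(x)=\int K(x,y)\,d\sigma(y)$. Adding a small point mass shows that $U\ge1$ on $J$. Rescaling $\sigma$ shows that $\mathcal E(\sigma)=|\sigma|$. Thus $U=1$ on the support of $\sigma$, and $\Phi(\sigma)=|\sigma|$. Since $\Phi(P/\mathcal E(P))=1/\mathcal E(P)$, it suffices to prove $|\sigma|\le1/\rho$.

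\medskip\noindent\textbf{Step 2: clusters have at most two points.}
Distances in this step are measured in the coordinate $u$, where $x=\sinh u$. Suppose three support points $x_1,x_2,x_3$ lie in a closed interval of length $\theta$. On these points $K$ equals its defining polynomial. Choose real $\alpha_i$ with
\[
\sum\alpha_i=1,\qquad\sum\alpha_ix_i=0,\qquad\sum\alpha_ix_i^2=s^2.
\]
Then $\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j)=-1$. Let $\sigma_i$ be the normalized restriction of $\sigma$ to a small neighborhood of $x_i$, and put $\zeta=\sum\alpha_i\sigma_i$. By continuity, $\mathcal E(\zeta)<0$. For small $\varepsilon$, both measures $\sigma\pm\varepsilon\zeta$ are nonnegative. The average of their $\Phi$-values is $\Phi(\sigma)-\varepsilon^2\mathcal E(\zeta)>\Phi(\sigma)$, a contradiction.

So every closed interval of length $\theta$ contains at most two support points, and the support is finite. Suppose a support point $u$ had neighbors at distance less than $\theta$ on both sides. Then neither $u-\theta$ nor $u+\theta$ is in the support. Near the interior point $x=\sinh u$ of $J$, the function $U$ is therefore a strictly concave quadratic in $x$. This is impossible, because $U$ has a minimum there.

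The support thus splits into clusters at mutual distance at least $\theta$. Each cluster is a single point or a pair of points at distance less than $\theta$.

\medskip\noindent\textbf{Step 3: the mass of a cluster.}
Consider a cluster with endpoints $v\le u$, and let $e$ be the energy of the normalized restriction of $\sigma$ to it. Different clusters do not interact, and $U=1$ on the support, so this cluster has mass $1/e$. We claim that
\begin{equation}\label{eq:cluster}
e\ge\frac\rho{\nu([v-h,u+h])}.
\end{equation}
For a single point this is \eqref{eq:diag}. For a pair, put $x=\sinh u$ and $y=\sinh v$, and let $z\in(y,x)$ be the mean of the normalized restriction. The equation $U(x)=U(y)$ gives $z=(x+y)/(2c)$. The second moment is $(x+y)z-xy$, and hence
\begin{equation}\label{eq:pair}
s^2e=s^2+2xy-\frac{(x+y)^2}{2c}.
\end{equation}

By reflection, assume $\omega=u+v\ge0$. Keep $\omega$ fixed and, for $d\in[0,\theta]$, set $x_d=\sinh\frac{\omega+d}2$ and $y_d=\sinh\frac{\omega-d}2$. At these points, the right side of \eqref{eq:pair} and $s^2$ times the right side of \eqref{eq:cluster} become, respectively,
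\begin{align*}
F(d)&=s^2+\cosh\omega-\cosh d-\frac{(\cosh\omega-1)(\cosh d+1)}{2c},\\
G(d)&=s(c-1)\,\frac{\cosh\omega+\cosh(\theta+d)}{\sinh(\theta+d)}.
\end{align*}
The function $F$ is concave. The function $G$ is convex, because $1/\sinh$ and $\coth$ are convex on $(0,\infty)$. Direct substitution gives
\[
F(\theta)=G(\theta)=\frac{(c-1)(\cosh\omega-1+2c^2)}{2c}.
\]
The quantity $(x_d+y_d)/(2c)-y_d$ is nonpositive at $d=0$ and positive at $d=u-v$. It therefore vanishes at some $d_0\in[0,u-v)$. At that point,
\[
F(d_0)=s^2+2(c-1)y_{d_0}^2=s^2K(y_{d_0},y_{d_0})\ge G(d_0).
\]
The inequality follows from \eqref{eq:diag}, since the interval associated with $y_{d_0}$ is contained in the one associated with the pair. By concavity, $F-G\ge0$ on $[d_0,\theta]$. Taking $d=u-v$ proves \eqref{eq:cluster}.

Finally, the intervals $[v-h,u+h]$ of different clusters have disjoint interiors. Summing the cluster masses gives $|\sigma|\le\nu(\R)/\rho=1/\rho$. \qed

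\subsection{Proof of Lemma~\ref{lem:student}}

Properties (ii) and (iii) hold for any product $P\otimes P$ with a density. We prove (i).

\medskip\noindent\textbf{Step 1: the energy.}
We can write $X=\sinh u$ and $Y=\sinh v$, where $u,v$ are independent with law $\nu$. In the variables $\omega=u+v$ and $d=u-v$, their density is $\frac12(\cosh\omega+\cosh d)^{-2}$. We use the integrals
\[
I_1(d)=\int_\R\frac{\mathrm d\omega}{\cosh\omega+\cosh d}=\frac{2d}{\sinh d},\qquad
I_2(d)=\int_\R\frac{\mathrm d\omega}{(\cosh\omega+\cosh d)^2}=\frac{2(d\cosh d-\sinh d)}{\sinh^3d},
\]
the second of which follows by differentiating the first. By \eqref{eq:factor},
\[
s^2\,\E K(X,Y)=\int_0^\theta\bigl[(c-\cosh d)I_1(d)+(c-\cosh d)^2I_2(d)\bigr]\,\mathrm dd.
\]
The integrand has the antiderivative
\[
(c^2+1)\left(\coth d-\frac d{\sinh^2d}\right)+2c\,\frac{d\cosh d-\sinh d}{\sinh^2d}-2d.
\]
This tends to $0$ as $d\to0$ and equals $cs-\theta$ at $d=\theta$. Hence $\E K(X,Y)=\rho_\theta$.

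\medskip\noindent\textbf{Step 2: rescaling does not increase it.}
In each quadrant, substitute $|x|=e^{a+b}$ and $|y|=e^{a-b}$. The joint density of $(a,b)$ is proportional to
\[
e^{2a}\bigl(1+2e^{2a}\cosh2b+e^{4a}\bigr)^{-3/2},
\]
which for fixed $a$ is a decreasing function of $|b|$. For $\beta>0$,
\[
K(\beta x,y/\beta)=\left(1+\frac{2e^{2a}}{s^2}\bigl(c\operatorname{sgn}(xy)-\cosh(2b+2\log\beta)\bigr)\right)_+
\]
is a nonincreasing function of $|b+\log\beta|$. The superlevel sets of both functions are intervals in $b$, and two intervals overlap most when their centers agree. Integrating over the levels and over $a$ gives $\E K(\beta X,Y/\beta)\le\rho_\theta$.

Now let $w$ have bounded support and $\E w>\rho_\theta$. Then
\[
\E w+\frac{2c\ip XY_w-\beta^2\|X\|_w^2-\beta^{-2}\|Y\|_w^2}{s^2}
\le\E K(\beta X,Y/\beta)<\E w.
\]
Taking $\beta^2=\|Y\|_w/\|X\|_w$ gives $\ip XY_w\le c^{-1}\|X\|_w\|Y\|_w$. The same argument applies to $(X,-Y)$, which proves (i).

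\medskip\noindent\textbf{Step 3: the comparison.}
The inequality $\rho_\theta<\frac43\tanh h$ is equivalent to $cs-4s+3\theta>0$. This expression vanishes at $\theta=0$, and its derivative is $2(c-1)^2>0$ for $\theta>0$. \qed

\end{document}
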